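# α-GAN: A Phase Transition in Convergence under Limited Discriminator Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** With an unrestricted discriminator, the divergences minimized by α-GAN are equivalent in convergence for all $\alpha\in(0,\infty]$. We determine how much of this survives when the discriminator is restricted. Every compact class of logits that is closed under shrinking and negation has a critical value $\alpha_c$: the divergences with $\alpha\le\alpha_c$ are all equivalent, and no two with $\alpha\ge\alpha_c$ are. We compute $\alpha_c$ exactly for the norm-bounded networks used in the estimation theory of α-GAN. For these networks, an objective value $\varepsilon$ controls the objective at a larger parameter to order $\varepsilon$ below $\alpha_c$, to order $\varepsilon^{2/3}$ at $\alpha_c$, and not at all above $\alpha_c$. Finally, for wide ReLU networks with biases and any fixed depth, the objective at $\alpha\ge1$ can be nearly zero while the same class tells the two distributions apart with advantage nearly $2^{1/\alpha}-1$. This constant is optimal.

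## I. Introduction

A generative adversarial network (GAN) [2] fits a generated distribution $Q$ to a real distribution $P$ on a space $\mathcal X$. It minimizes the payoff of the best discriminator $D:\mathcal X\to[0,1]$ in a given class. In α-GAN [3], the payoff is built from the α-loss [4]:

$$-\mathbb E_P\,\ell_\alpha(D(X))-\mathbb E_Q\,\ell_\alpha(1-D(X)),\qquad \ell_\alpha(u)=\frac{\alpha}{\alpha-1}\left(1-u^{1-1/\alpha}\right).\tag{1}$$

The values $\alpha=1/2$, $1$ and $\infty$ give the Hellinger, vanilla and total variation GANs.

Kurri, Welfert, Sypherd and Sankar [1] prove two guarantees for this family. When $D$ is unrestricted, the optimal payoff is an Arimoto divergence plus a constant, and these divergences are equivalent in convergence [1, Theorem 2]. When $D$ is a norm-bounded neural network, the estimation error decays as the inverse square root of the sample size [1, Theorem 3]. The second guarantee is measured in a network divergence that itself changes with $\alpha$, and the authors point out that this obstructs comparisons between values of $\alpha$. Such comparisons call for a version of the first guarantee for the discriminators of the second. We ask how far such a version holds.

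Welfert *et al.* [5] extend the equivalence to symmetric $f$-divergences, still with unrestricted discriminators. For restricted discriminators, Liu *et al.* [7] identify a moment-matching effect, which Farnia and Tse [9] study by convex duality. Zhang *et al.* [8] show that a class with dense linear span suffices for weak convergence, and Kunkel and Trabs [10] compare the vanilla GAN objective with the Wasserstein distance. Arora *et al.* [12] separate restricted from unrestricted divergences, whereas we fix the class and vary the loss. Closest to our question, Gao *et al.* [11] observe that with a logistic discriminator the vanilla GAN only matches means, while the total variation GAN is a robust estimator. So the two values $\alpha=1$ and $\alpha=\infty$ are known to differ for that class. We know of no earlier classification across the family.

Our contributions are as follows.

- For every compact class closed under shrinking and negation, we classify the α-GAN divergences up to equivalence. We also give a necessary and sufficient condition for all of them to be equivalent (Theorem 1).
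- For the networks of [1], we find the critical value and the exact order of the best comparison between any two values of $\alpha$ (Theorem 2).
- Without norm constraints, we obtain comparison inequalities with optimal constants (Theorem 3). Ordinary deep ReLU networks with biases approach the worst case as their width grows (Theorem 4).
- We show that α-GAN can prefer a wrong generator to the true one with probability tending to one, although the same discriminators with a larger $\alpha$ select the true one (Corollary 1).

## II. Main Results

Write $D=\sigma(f)$, where $\sigma(t)=1/(1+e^{-t})$ and the logit $f$ ranges over a class $\mathcal F$ of bounded measurable functions. Put $s_\alpha=1-1/\alpha$ and

$$g_\alpha(t)=\frac{2}{s_\alpha}\left[(2\sigma(t))^{s_\alpha}-1\right]=2\int_1^{2\sigma(t)}u^{-1/\alpha}\,du .\tag{2}$$

The integral also covers $\alpha=1$. Define

$$V_\alpha(f;P,Q)=\mathbb E_P\,g_\alpha(f)+\mathbb E_Q\,g_\alpha(-f),\qquad d_\alpha(P,Q)=\sup_{f\in\mathcal F}V_\alpha(f;P,Q).\tag{3}$$

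To obtain $V_\alpha$ from (1), subtract the value at $D\equiv1/2$ and multiply by $2^{1+s_\alpha}$. Thus $d_\alpha$ is the loss-inclusive neural net distance of [1], centered and rescaled. In particular, $d_\infty/4$ is the largest *advantage* $\mathbb E_PD-\mathbb E_QD$ available in the class.

We call $\mathcal F$ *balanced* if $\lambda f\in\mathcal F$ whenever $f\in\mathcal F$ and $|\lambda|\le1$. For such a class, $d_\alpha$ is nonnegative and symmetric. We call $\mathcal F$ *admissible* if, in addition, $\mathcal X$ is a compact metric space and $\mathcal F\ne\{0\}$ is compact in $C(\mathcal X)$. Its *range* is then $h=\max_{f,x}|f(x)|$. Two distributions are *matched* if $\mathbb E_Pf=\mathbb E_Qf$ for every $f\in\mathcal F$.

We use the notion of equivalence from [7] and [1], without requiring that a divergence vanish only when $P=Q$.

**Definition 1.** The divergences $d_\alpha$ and $d_\beta$ are *equivalent* if, for every $P$ and every sequence $(Q_n)$, we have $d_\alpha(P,Q_n)\to0$ exactly when $d_\beta(P,Q_n)\to0$.

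The integral in (2) increases with $\alpha$, so for every class

$$d_\alpha\le d_\beta\qquad(\alpha<\beta).\tag{4}$$

All our results concern the reverse comparison.

### A. A Critical Value for Every Discriminator Class

**Theorem 1.** *Every admissible class has a critical value $\alpha_c\in[1,\infty]$ with the following properties, where $0<\alpha<\beta\le\infty$.*

1. *If $\beta\le\alpha_c$, then $d_\alpha$ and $d_\beta$ are equivalent, and both vanish exactly on matched pairs.*
2. *If $\beta>\alpha_c$, there are $P,Q$ with $d_\alpha(P,Q)=0<d_\beta(P,Q)$.*
3. *We have $\alpha_c=\infty$ if and only if every odd power of every $f\in\mathcal F$ lies in the closed linear span of $\mathcal F\cup\{1\}$. If $\mathcal F$ is convex, separates points and contains a nonzero constant, this holds if and only if its span is dense in $C(\mathcal X)$.*

*Proof sketch.* The main step is the inequality

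$$d_\beta\big(P,(1-\rho)P+\rho Q\big)\ \ge\ \rho\, d_\alpha(P,Q),\tag{5}$$

for some $\rho\in(0,1)$ independent of $P$ and $Q$. It says that any increase in $\alpha$ compensates for diluting the generated distribution with a fixed fraction of real data. Start from a matched pair that $d_\alpha$ can distinguish, and dilute it repeatedly. After a small initial perturbation, finitely many steps make $d_\alpha$ exactly zero. At the first such step, (5) keeps $d_\beta$ positive. Appendix B has the full proof.

Thus a single failure of equivalence forces a continuum of pairwise inequivalent divergences. For the convex classes in part 3, universal approximation is necessary, as well as sufficient, for the conclusion of [1, Theorem 2].

### B. The Exact Threshold for Norm-Bounded Networks

The discriminators of [1, Theorem 3] act on a ball $\mathcal X=\{x:\|x\|_2\le B_x\}$ and have logits

$$f(x)=\mathbf w_k^{\mathsf T}r_{k-1}\big(\mathbf W_{k-1}\cdots r_1(\mathbf W_1x)\big),\qquad \|\mathbf W_i\|_F\le M_i,\quad\|\mathbf w_k\|_2\le M_k,\tag{6}$$

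with positively homogeneous Lipschitz activations $r_i$. We exclude the zero class and pass to the uniform closure, which does not change $d_\alpha$. By the Arzelà–Ascoli theorem the class is then admissible, whether or not the widths are bounded. For ReLU activations its range is $h=B_x\prod_iM_i$, the quantity called $Q_x$ in [1].

Let $\alpha^*(h)\in(1,\infty)$ be the unique solution of $g_\alpha(-h)=-h$, that is,

$$1-\left(\frac{2}{1+e^{h}}\right)^{1-1/\alpha}=\left(1-\frac1\alpha\right)\frac h2 .\tag{7}$$

The best guarantee on $d_\beta$ that follows from a guarantee on $d_\alpha$ is

$$\Gamma_{\alpha,\beta}(\varepsilon)=\sup\{d_\beta(P,Q):d_\alpha(P,Q)\le\varepsilon\}.$$

**Theorem 2.** *For the networks (6), of any depth and width, $\alpha_c=\alpha^*(h)$. Moreover, for $\alpha<\beta$ and $\varepsilon\downarrow0$,*

$$\Gamma_{\alpha,\beta}(\varepsilon)=\begin{cases}\Theta(\varepsilon),&\beta<\alpha^*(h),\\ \Theta(\varepsilon^{2/3}),&\beta=\alpha^*(h),\\ \Theta(1),&\beta>\alpha^*(h).\end{cases}\tag{8}$$

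*The upper bounds in (8), and the inequality $\alpha_c\ge\alpha^*(h)$, hold for every admissible class of range $h$.*

*Proof sketch.* The value $\alpha^*(h)$ is the largest for which $g_\alpha$ stays below its tangent at zero on $[-h,h]$. Up to that value, shrinking a logit converts a payoff for $\beta$ into a payoff for $\alpha$. For the lower bounds, we use that every network (6) is linear along rays, so three points on one ray suffice. See Appendix C.

Numerically, $\alpha^*(1)\approx3.59$ and $\alpha^*(10)\approx1.18$. Equation (7) gives $\alpha^*(h)<h/(h-2)$ for $h>2$. Relaxing the norm bounds therefore drives the critical value down to the vanilla GAN.

**Remark 1.** The failure is not confined to specially chosen targets. For the networks (6), every $P$ with a Lebesgue density has a finite $\alpha_P$ with the following property: whenever $\beta>\max\{\alpha,\alpha_P\}$, some $Q$ satisfies $d_\alpha(P,Q)=0<d_\beta(P,Q)$. This is also proved in Appendix C.

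### C. Sharp Bounds without Norm Constraints

We next seek comparisons that do not depend on the size of the class. For $\beta>\max\{\alpha,1\}$, let

$$\Delta(\alpha,\beta)=\frac{4}{s_\beta}\left(2^{\,1/\max\{\alpha,1\}-1/\beta}-1\right).$$

**Theorem 3.** *Let $\mathcal F$ be any balanced class and let $\alpha<\beta$. Then*

$$d_\beta\le\frac{\beta(1-\alpha)}{\alpha(1-\beta)}\,d_\alpha\qquad\text{if }\beta<1,\tag{9}$$

$$d_\beta\le\Delta(\alpha,\beta)+2d_\alpha\qquad\text{if }\beta>1.\tag{10}$$

*Neither the factor in (9) nor the term $\Delta(\alpha,\beta)$ in (10) can be reduced, even for the logits $x\mapsto wx$, $w\in\mathbb R$, on $[-1,1]$.*

The proof is in Appendix D. By (4) and the sharpness of (9), no finite factor works at $\beta=1$.

The networks (6) have no biases, which might seem to be the only source of the difficulty. The next theorem shows that the full gap $\Delta(\alpha,\beta)$ also appears in standard architectures.

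**Theorem 4.** *Let $p\ge2$, $L\ge1$ and $W\ge p$. Let $\mathcal F$ consist of all fully connected ReLU networks on $[0,1]^p$ with $L$ hidden layers of width $W$, an affine output, and arbitrary weights and biases. For every $\beta>\max\{\alpha,1\}$ and $\eta>0$, there are finitely supported $P,Q$ with*

$$d_\alpha(P,Q)\le 4(2p)^{pL+1}\,W^{1-p},\qquad d_\beta(P,Q)\ge\Delta(\alpha,\beta)-\eta.$$

*Proof sketch.* We first construct a pair on an interval for which no affine logit has positive $\alpha$-payoff. We then place many small copies of it across the zero set of one network. That zero set has order $W^{pL}$ flat pieces, while the kinks of any network in the class lie on only $O(W^{p(L-1)+1})$ hyperplanes. With the copies in general position, every network is affine on almost all of them. See Appendix E.

**Remark 2.** The proof of [1, Theorem 2] rests on an inequality of Österreicher and Vajda [6], which bounds the Arimoto divergence away from zero whenever the total variation distance is bounded away from zero. Take $\beta=\infty$ and $1\le\alpha<\infty$ in Theorem 4. For ReLU networks, no width-independent inequality of that kind holds at any advantage below $2^{1/\alpha}-1$. By (10), one holds at every larger advantage. This is consistent with Theorem 1, which concerns one fixed compact class. We do not claim that the rate $W^{1-p}$ is optimal.

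## III. Consequences for Estimation

Suppose that the generator class contains the real distribution $P_r$, and that training uses $n$ real samples and at least $n$ generated ones. Then [1, Theorem 3] bounds the error in $d_\alpha$ by $O(n^{-1/2})$. By (4) and Theorem 2, the error in $d_\beta$ is $O(n^{-1/2})$ when $\beta\le\alpha$ or $\beta<\alpha^*(h)$, and it is $O(n^{-1/3})$ when $\beta=\alpha^*(h)$. In every remaining case, even consistency can fail.

**Corollary 1.** *Consider the networks (6), and let $\beta>\max\{\alpha,\alpha^*(h)\}$. There are three-point distributions $P_r$ and $P_G$ with $d_\beta(P_r,P_G)>0$ such that the empirical distribution $\hat P_r$ of $n$ independent samples from $P_r$ satisfies, with probability tending to one,*

$$d_\alpha(\hat P_r,P_G)<d_\alpha(\hat P_r,P_r)\qquad\text{and}\qquad d_\beta(\hat P_r,P_G)>d_\beta(\hat P_r,P_r).$$

Given these two generators and unlimited synthetic samples, α-GAN selects the wrong one and β-GAN selects the true one. The proof is in Appendix F.

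## IV. Conclusion

For an admissible discriminator class, the equivalence of the α-GAN divergences holds up to a single critical value and fails for every pair beyond it. The norm-bounded networks of [1] have the smallest critical value possible for their range. Above that value, changing $\alpha$ changes the set of global minimizers for some targets. This is a source of differences between values of $\alpha$ that is separate from the gradient effects discussed in [1]. Our results concern exact optimization, and we leave open which of the extra minimizers gradient training reaches.

## Appendix A: Properties of the Payoff

Let $e_\alpha(t)=-g_\alpha(t)-g_\alpha(-t)$.

**Lemma 1.** *Let $h>0$.*

*(a) If $\alpha<\beta\le\infty$, then $g_\alpha\le g_\beta\le2$, and $e_\alpha$ is even and increasing in $|t|$. There are $\kappa,\Lambda>0$ such that, for $|t|\le h$,*

$$g_\beta(t)-g_\alpha(t)\ge\kappa t^2,\qquad e_\alpha(t)\ge\kappa t^2,\qquad |g_\alpha(t)-t|\le\Lambda t^2 .$$

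*(b) If $\alpha\le1$, then $g_\alpha(t)\le t$ for all $t$.*

*(c) The equation $g_\alpha(-h)=-h$ has a unique solution $\alpha^*(h)$, which lies in $(1,\infty)$. If $\alpha\le\alpha^*(h)$, then $g_\alpha(t)\le t$ on $[-h,h]$. If $\alpha>\alpha^*(h)$, then $g_\alpha(-h)>-h$.*

*(d) If $\alpha>1$ and $s=s_\alpha$, then $g_\alpha(\infty)=2(2^s-1)/s$, $g_\alpha(-\infty)=-2/s$ and $|g_\alpha''|\le4$.*

*Proof.* The integrand in (2) increases with $\alpha$ for $u>1$ and decreases with $\alpha$ for $u<1$. Hence, for $t\ne0$, the value $g_\alpha(t)$ is continuous and strictly increasing in $\alpha$, up to $g_\infty(t)=2\tanh(t/2)$. Also,

$$e_\alpha(t)=2\int_0^{\tanh(|t|/2)}\left[(1-u)^{-1/\alpha}-(1+u)^{-1/\alpha}\right]du,\qquad g_\alpha(t)=t-\frac{t^2}{4\alpha}+O(t^3).$$

These facts and the compactness of $[-h,h]$ give (a).

Writing $s=s_\alpha$ and differentiating,

$$g_\alpha'=2^{1+s}\sigma^s(1-\sigma),\qquad g_\alpha''=g_\alpha'\cdot\big(s(1-\sigma)-\sigma\big).$$

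Together with (2), this gives (d). For $s\le0$ it shows that $g_\alpha$ is strictly concave, which gives (b).

Since $g_1(-h)<-h<g_\infty(-h)$, monotonicity in $\alpha$ gives the first and last claims of (c). For the middle claim it suffices to take $\alpha=\alpha^*(h)$, so that $0<s<1$. The function $g_\alpha(t)-t$ is concave on $[\log s,\infty)$ and has value and derivative zero at $0$. It is therefore nonpositive there. If $-h<\log s$, it is convex on $[-h,\log s]$ and nonpositive at both ends, hence nonpositive on that interval too. ∎

## Appendix B: Proof of Theorem 1

For fixed $P$, write $Q_\epsilon=(1-\epsilon)P+\epsilon Q$. Note that $(Q_\epsilon)_\rho=Q_{\epsilon\rho}$.

**Lemma 2.** *Let $\mathcal F$ be admissible and $\alpha<\beta$.*

*(a) There is $\rho\in(0,1)$, depending only on $\alpha,\beta,h$, for which (5) holds for all $P,Q$.*

*(b) If $P,Q$ are matched and $Q\le KP$ for some finite $K$, then $d_\alpha(P,Q_\epsilon)=0$ for all sufficiently small $\epsilon>0$.*

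*Proof.* By (3),

$$V_\alpha(f;P,Q_\epsilon)=\epsilon V_\alpha(f;P,Q)-(1-\epsilon)\,\mathbb E_P\,e_\alpha(f).\tag{11}$$

Take $\kappa,\Lambda$ from Lemma 1(a), and set $1-\rho=\min\{1/2,\kappa/(2\Lambda)\}$. On $[-h,h]$ we have $e_\alpha(t)\le2\Lambda t^2$, so $g_\beta-g_\alpha\ge(1-\rho)e_\alpha$. Therefore

$$V_\beta(f;P,Q_\rho)\ge V_\alpha(f;P,Q_\rho)+(1-\rho)\,\mathbb E_P\,e_\alpha(f)=\rho V_\alpha(f;P,Q).$$

Taking suprema proves (a).

For (b), the linear terms cancel, so

$$V_\alpha(f;P,Q)\le\Lambda(\mathbb E_Pf^2+\mathbb E_Qf^2)\le\Lambda(1+K)\,\mathbb E_Pf^2.$$

Hence (11) is at most $[\epsilon\Lambda(1+K)-(1-\epsilon)\kappa]\,\mathbb E_Pf^2$. For small $\epsilon$ this is nonpositive for all $f$ simultaneously. ∎

Define

$$\alpha_c=\sup\{\alpha:\ d_\alpha(P,Q)=0\text{ for every matched pair}\}.$$

By (4) and Lemma 1(b), the set on the right is an interval containing $(0,1]$. It contains its supremum, because $V_\alpha(f;P,Q)$ is continuous in $\alpha\in(0,\infty]$ for each $f$.

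*Part 1.* If $d_\alpha(P,Q)=0$, then for each $f$ the function $\lambda\mapsto V_\alpha(\lambda f;P,Q)$ on $[-1,1]$ is maximized at $0$. Its derivative there is $\mathbb E_Pf-\mathbb E_Qf$, so the pair is matched. Thus every $d_\alpha$ with $\alpha\le\alpha_c$ vanishes exactly on matched pairs.

The rest is a compactness argument of the kind used in [7], [8]. The family $\{g_\alpha\circ f:f\in\mathcal F\}$ is compact in $C(\mathcal X)$, so $d_\alpha$ is continuous under weak convergence, and likewise $d_\beta$. Suppose $d_\alpha(P,Q_n)\to0$. Every subsequence of $(Q_n)$ has a further subsequence converging weakly to some $Q$. Then $d_\alpha(P,Q)=0$, hence $d_\beta(P,Q)=0$. It follows that $d_\beta(P,Q_n)\to0$. The converse follows from (4).

*Part 2.* Choose $\gamma$ with $\max\{\alpha,\alpha_c\}<\gamma<\beta$. Some matched pair has $d_\gamma(P,Q)>0$. Replace $P$ by $(1-\xi)P+\xi Q$ with $\xi>0$ small. The pair stays matched, $d_\gamma$ stays positive, and now $Q\le P/\xi$.

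Apply Lemma 2 to $\gamma<\beta$. By (b), there is a least $j\ge1$ with $d_\gamma(P,Q_{\rho^j})=0$. Then $d_\alpha(P,Q_{\rho^j})=0$ by (4), while (a) gives

$$d_\beta(P,Q_{\rho^j})\ge\rho\,d_\gamma(P,Q_{\rho^{j-1}})>0 .$$

*Part 3.* Let $\mathcal V$ be the closed span of $\mathcal F\cup\{1\}$. The signed measures annihilating $\mathcal V$ are exactly the multiples of $P-Q$ for matched pairs. Also,

$$V_\infty(f;P,Q)=2\int\tanh(f/2)\,d(P-Q).$$

If all odd powers of $f$ lie in $\mathcal V$, then so does $\tanh(f/2)$, by uniform approximation with odd polynomials. When this holds for every $f$, the divergence $d_\infty$ vanishes on matched pairs.

Conversely, let $\alpha_c=\infty$ and let $\nu$ annihilate $\mathcal V$. Then $\int\tanh(\lambda f/2)\,d\nu=0$ for $|\lambda|\le1$. All odd Taylor coefficients of $\tanh$ are nonzero, so $\int f^k\,d\nu=0$ for every odd $k$. The Hahn–Banach theorem gives $f^k\in\mathcal V$.

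Finally, let $\mathcal F$ be convex, separate points and contain a nonzero constant, and suppose $\alpha_c=\infty$. Every element $f$ of the span is a multiple of an element of $\mathcal F$. Hence $6f^2+2=(f+1)^3-(f-1)^3\in\mathcal V$. By polarization, $\mathcal V$ is an algebra, and the Stone–Weierstrass theorem gives $\mathcal V=C(\mathcal X)$. The reverse implication is immediate. ∎

## Appendix C: Proof of Theorem 2

Write $\alpha^*=\alpha^*(h)$. Lemma 1(c) gives $d_{\alpha^*}=0$ on matched pairs, so $\alpha_c\ge\alpha^*$ for every admissible class of range $h$.

Fix $\Lambda$ with $g_\alpha(t)\ge t-\Lambda t^2$ on $[-h,h]$. We may enlarge $\Lambda$ freely. By Lemma 1(a) and (c), each $\gamma<\alpha^*$ has a $\kappa_\gamma>0$ with

$$g_\gamma(t)\le t-\kappa_\gamma t^2\qquad(|t|\le h).\tag{12}$$

### A. Upper Bounds for Every Admissible Class

The bound $d_\beta\le4$ covers $\beta>\alpha^*$.

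Let $\beta<\alpha^*$, and put $c=\kappa_\beta/\Lambda\le1$. Then

$$g_\alpha(ct)\ge c\,(t-\kappa_\beta t^2)\ge c\,g_\beta(t)\qquad(|t|\le h).$$

Since $\mathcal F$ is balanced, $d_\alpha\ge c\,d_\beta$.

Let $\beta=\alpha^*$, and let $f$ attain $d_\beta(P,Q)>0$. Let $\mu$ be the law of $f$ under $P$ plus the law of $-f$ under $Q$. It has mass $2$ on $[-h,h]$. Put $m=\int t\,d\mu$. Since $g_\beta(t)\le t$ on this interval,

$$0<d_\beta(P,Q)\le m,\qquad \int(t-g_\beta(t))\,d\mu\le m .$$

On $[0,h]$ we have $t-g_\beta(t)\ge g_\infty(t)-g_\beta(t)\ge\kappa t^2$ for some $\kappa>0$. The Cauchy–Schwarz inequality then gives $\int t_+\,d\mu\le\sqrt{2m/\kappa}$. Because $m>0$, also $\int t_-\,d\mu\le\int t_+\,d\mu$. Hence

$$\int t^2\,d\mu\le h\int|t|\,d\mu\le A\sqrt m,\qquad A=2h\sqrt{2/\kappa}.$$

Take $c=\sqrt m/(2\Lambda A)$. As $m\le2h$, a fixed enlargement of $\Lambda$ ensures $c\le1$. Using the logit $cf$,

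$$d_\alpha(P,Q)\ge cm-\Lambda c^2A\sqrt m=\frac{m^{3/2}}{4\Lambda A}\ge\frac{d_\beta(P,Q)^{3/2}}{4\Lambda A}.$$

### B. Lower Bounds for the Networks (6)

Choose $x_0$ at which the range $h$ is attained, and identify $r\in[0,1]$ with $rx_0$. By homogeneity and balance, the restrictions of $\mathcal F$ to this segment are exactly the functions $r\mapsto wr$ with $|w|\le h$. For

$$P=(1-u)\delta_0+u\delta_1,\qquad Q=\delta_v,\tag{13}$$

the payoff of slope $w$ at parameter $\gamma$ is

$$V_\gamma(w)=u\,g_\gamma(w)+g_\gamma(-vw).\tag{14}$$

*Above the threshold.* Let $\gamma>\alpha^*$ and $v=u$. The pair is matched, and

$$V_\gamma(-h)=u\,\big(g_\gamma(-h)+h\big)+O(u^2)>0$$

for small $u$, by Lemma 1(c). Hence $\alpha_c=\alpha^*$. Theorem 1 now gives $\Gamma_{\alpha,\beta}(0)>0$ whenever $\beta>\alpha^*$.

*At the threshold.* Let $\beta=\alpha^*$ and $v=u+5\Lambda hu^2$, with $u$ small enough that $v\le2u\le1$. Since $g_\beta(-h)=-h$ and $g_\beta\ge g_\alpha$,

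$$d_\beta(P,Q)\ge-uh+vh-\Lambda v^2h^2\ge\Lambda h^2u^2 .$$

On the other hand, (12) and (14) give

$$d_\alpha(P,Q)\le\sup_w\left[(u-v)w-\kappa_\alpha uw^2\right]=\frac{25\Lambda^2h^2}{4\kappa_\alpha}\,u^3 .$$

Choosing $u$ to make the right side equal to $\varepsilon$ yields $\Gamma_{\alpha,\beta}(\varepsilon)=\Omega(\varepsilon^{2/3})$.

*Below the threshold.* The function $r\mapsto d_\alpha(\delta_r,\delta_0)$ is continuous and vanishes at $0$. It is positive at $1$, since that pair is not matched. It therefore takes every small value $\varepsilon$, and (4) gives $\Gamma_{\alpha,\beta}(\varepsilon)\ge\varepsilon$. ∎

### C. Proof of Remark 1

Write $X\sim P$ as $X=RU$, with $R\in(0,1]$ and $\|U\|_2=B_x$. The class (6) is invariant under orthogonal transformations of the input. Finitely many such images of a nonempty open cone $\{f\ne0\}$ cover $\mathcal X\setminus\{0\}$, so some $f\in\mathcal F$ is not $P$-almost surely zero.

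Given $U$, let $\varphi_U(r)$ be $r^3$ minus its projection onto $\operatorname{span}\{1,r\}$ in $L^2$ of the conditional law of $R$. That law has a density almost surely, so $\mathbb E[\varphi_U(R)^2\mid U]>0$. Set

$$\varphi(X)=\operatorname{sign}(f(U))\,\frac{\varphi_U(R)}{\max_{0\le r\le1}|\varphi_U(r)|},\qquad Q=(1+\varphi)P .$$

Then $\mathbb E[\varphi\mid U]=\mathbb E[\varphi R\mid U]=0$. So $Q$ is a probability distribution, it is matched to $P$ by homogeneity, and $Q\le2P$. Moreover, $\mathbb E_P[\varphi f^3]>0$.

The Taylor expansion in the proof of Theorem 1, part 3, now gives $d_\infty(P,Q)>0$. By continuity, $d_\gamma(P,Q)>0$ for all $\gamma$ above some finite $\alpha_P$. The dilution argument of part 2 then applies, and no perturbation of $P$ is needed because $Q\le2P$. ∎

## Appendix D: Proof of Theorem 3

*Inequality (9).* Let $c=s_\beta/s_\alpha\in(0,1)$. Concavity of $y\mapsto y^c$ gives

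$$\frac{1+e^{-ct}}2\le\left(\frac{1+e^{-t}}2\right)^{c}.$$

Raising both sides to the power $|s_\alpha|$ and using (2), we obtain $g_\alpha(ct)\ge c\,g_\beta(t)$ for all $t$. Hence $d_\beta\le d_\alpha/c$, which is (9).

*Sharpness of (9).* Use the pair (13) with $v=Au$ for a fixed $A>1$, and let $w$ range over $\mathbb R$. For $\gamma<1$, put

$$\Psi_\gamma(A)=\sup_w\,[g_\gamma(w)-Aw].$$

By (14) and Lemma 1(b), $d_\gamma/u\le\Psi_\gamma(A)$. For each fixed $w$, we have $V_\gamma(w)/u\to g_\gamma(w)-Aw$ as $u\to0$. Thus $d_\gamma/u\to\Psi_\gamma(A)$.

Only $w=-t\le0$ matters in this supremum. With $b=|s_\gamma|$,

$$\tfrac2b\left(1-e^{bt}\right)\le g_\gamma(-t)\le\tfrac2b\left(1-2^{-b}e^{bt}\right)\qquad(t\ge0).$$

Adding $At$ and maximizing over $t$ shows that $\Psi_\gamma(A)\sim A\log A/|s_\gamma|$ as $A\to\infty$. So $d_\beta/d_\alpha$ comes arbitrarily close to $s_\alpha/s_\beta$.

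*Inequality (10).* If $\alpha\le1$, then $d_\beta\le2g_\beta(\infty)=\Delta(\alpha,\beta)$. If $\alpha>1$, we integrate the inequality $(2\sigma)^{s_\beta}\le2^{s_\beta-s_\alpha}(2\sigma)^{s_\alpha}$ to get

$$2+\tfrac{s_\beta}2V_\beta\le2^{s_\beta-s_\alpha}\left(2+\tfrac{s_\alpha}2V_\alpha\right).$$

Since $2^{s_\beta-s_\alpha}s_\alpha/s_\beta\le2$ and $d_\alpha\ge0$, this gives (10).

Sharpness of $\Delta(\alpha,\beta)$ follows from the next lemma. Its use of a light, distant atom to cancel a mean is in the spirit of the counterexamples for convex losses by Long and Servedio [13].

**Lemma 3.** *Let $\beta>\max\{\alpha,1\}$ and $\eta>0$. There are finitely supported $P_0,Q_0$ on $[-1,1]$ such that*

$$V_\alpha(r\mapsto wr+b;P_0,Q_0)\le0\quad\text{for all }w,b\in\mathbb R,$$

$$\lim_{w\to\infty}V_\beta(r\mapsto wr;P_0,Q_0)\ge\Delta(\alpha,\beta)-\eta .$$

*Proof.* By Lemma 1(a) and the continuity of $\Delta$, we may assume $\alpha>1$. Write $g=g_\alpha$ and $e=e_\alpha$. Fix $0<\tau<2^{1/\alpha}-1$. For $0<a\le1/4$, let

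$$P_0=\frac{1-\tau}2(\delta_{-1}+\delta_1)+\frac{\tau}{1+a}(\delta_a+a\,\delta_{-1}),$$

and let $Q_0$ be its reflection about $0$. With $G(y)=g(y+b)+g(y-b)$, the payoff of $wr+b$ is

$$V=-\frac{1-\tau}2\big[e(b+w)+e(b-w)\big]+\frac{\tau}{1+a}\big[G(aw)+aG(-w)\big].$$

By Lemma 1(d), the bound on $\tau$ is equivalent to $(1-\tau)e(\infty)>2\tau g(\infty)$. Also $g(\infty)+g(-\infty)<0$. We can therefore choose $T$, independently of $a$, such that

$$(1-\tau)e(T)\ge2\tau g(\infty),\qquad g(\infty)+g(-T/2)\le0 .$$

Since $\max|b\pm w|\ge|w|$, we always have $e(b+w)+e(b-w)\ge e(w)$. The following three cases cover all $(w,b)$.

*Case 1: $\min|b\pm w|\ge T$.* Then $V\le-(1-\tau)e(T)+2\tau g(\infty)\le0$.

*Case 2: $|w|\le2T$.* We have $G(0)\le0$ and $|G''|\le8$. The first-order terms cancel in Taylor's formula, so

$$G(aw)+aG(-w)\le4a(1+a)w^2 .$$

Hence $V\le-\frac{1-\tau}2e(w)+4aw^2$. By Lemma 1(a) on $[-2T,2T]$, this is nonpositive for all such $w$ once $a$ is small.

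*Case 3: $|w|>2T$ and $\min|b\pm w|<T$.* Then $|b|>|w|/2$, so $aw-|b|<-T/2$. Thus $G(aw)\le g(\infty)+g(-T/2)\le0$, and

$$V\le-\frac{1-\tau}2e(2T)+2a\,g(\infty).$$

This too is nonpositive once $a$ is small, which proves the first claim.

For the second claim, let

$$\pi=P_0(r>0)=Q_0(r<0)=\frac{1-\tau}2+\frac{\tau}{1+a}.$$

The limit in the lemma equals

$$2\big[\pi g_\beta(\infty)+(1-\pi)g_\beta(-\infty)\big]=\frac4{s_\beta}\left(\pi\,2^{s_\beta}-1\right).$$

Taking $\tau$ near $2^{1/\alpha}-1$ and then $a$ small brings $\pi$ arbitrarily close to $2^{1/\alpha-1}$. The limit then approaches $\Delta(\alpha,\beta)$. ∎

## Appendix E: Proof of Theorem 4

We use the folding construction and the counting of linear regions from [14], [15].

*Step 1: a network whose zero set has many pieces.* Let $q=\lfloor W/p\rfloor$ and $N=q^L$, and note that $q\ge(W+1)/(2p)$. The function

$$y\mapsto q\,y_++2q\sum_{i=1}^{q-1}(-1)^i(y-i/q)_+$$

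uses $q$ ReLU units and maps each interval $[(i-1)/q,i/q]$ affinely onto $[0,1]$. Its $L$-fold composition $\psi$ does the same for each interval $[(i-1)/N,i/N]$.

Choose real numbers $\vartheta_1,\dots,\vartheta_p$ that are linearly independent over $\mathbb Q$, and put

$$f^*(x)=\sum_{i=1}^p\vartheta_i\big(\psi(x_i)-\tfrac12\big).$$

Since $pq\le W$, every multiple of $f^*$ belongs to $\mathcal F$. Divide $[0,1]^p$ into $N^p$ cubes of side $1/N$. On the cube with center $c$,

$$f^*(x)=N\sum_i\pm\,\vartheta_i(x_i-c_i),$$

with signs depending on $c$. Let $H_c$ be the zero hyperplane of this affine function. The centers have rational coordinates, so $H_c$ contains no center other than $c$. In particular, the hyperplanes $H_c$ are distinct.

*Step 2: points in general position.* One cube at a time, choose $z_c\in H_c$ in the interior of its cube. Require that $z_c$ lie on no other $H_{c'}$, and in the affine hull of no set of at most $p$ earlier points.

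Such a hull has dimension at most $p-1$ and contains a point outside $H_c$. So each of the finitely many excluded sets meets $H_c$ in dimension at most $p-2$, and the choice is possible.

Any $p+1$ of the chosen points are affinely independent, and this property is stable under small perturbations. Hence, for small $\epsilon>0$, the closed balls $B_c$ of radius $\epsilon$ about the points $z_c$ lie inside their cubes, and no hyperplane meets more than $p$ of them.

*Step 3: the distributions.* Let $n_c$ be the unit vector along the gradient of $f^*$ at $z_c$. Push the pair $(P_0,Q_0)$ of Lemma 3 forward by $r\mapsto z_c+\epsilon r\,n_c$ to obtain a pair $(P_c,Q_c)$ on $B_c$. Let $P$ and $Q$ be the averages over all $N^p$ cubes.

On every one of these segments, $f^*=\epsilon N\|\vartheta\|_2\,r$. Lemma 3 therefore gives

$$d_\beta(P,Q)\ge\lim_{\lambda\to\infty}V_\beta(\lambda f^*;P,Q)\ge\Delta(\alpha,\beta)-\eta .$$

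*Step 4: every network is affine on most balls.* Fix $f\in\mathcal F$. Layer by layer, we construct disjoint open convex cells and a list of hyperplanes which together cover $\mathbb R^p$, such that the outputs of the current layer are affine on each cell.

Start with the single cell $\mathbb R^p$ and the empty list. On a given cell, the $W$ pre-activations of the next layer are affine. Add the zero hyperplanes of the nonconstant ones to the list, and use them to subdivide this cell. This produces at most $\sum_{i\le p}\binom Wi\le(W+1)^p$ subcells, on each of which the next layer is affine.

There are at most $(W+1)^{pj}$ cells after $j$ layers. So the final list has at most

$$\sum_{j=0}^{L-1}W(W+1)^{pj}\le2W(W+1)^{p(L-1)}$$

hyperplanes. A ball that meets none of them lies in a single cell, because it is connected, and so $f$ is affine on it. By Step 2, the fraction of balls on which $f$ is not affine is at most

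$$\frac{2pW(W+1)^{p(L-1)}}{q^{pL}}\le(2p)^{pL+1}\,W^{1-p}.$$

If $f$ is affine on $B_c$, then $V_\alpha(f;P_c,Q_c)\le0$ by Lemma 3. On any other ball this payoff is at most $4$. Averaging over $c$ and taking the supremum over $f$ proves the bound on $d_\alpha(P,Q)$. ∎

## Appendix F: Proof of Corollary 1

Fix $\gamma$ with $\max\{\alpha,\alpha^*(h)\}<\gamma<\beta$. Apply the proof of Theorem 1, part 2, to the pair (13) with $v=u$ small. This gives a pair with $d_\gamma=0<d_\beta$.

Its members are two different nontrivial mixtures of $(1-u)\delta_0+u\delta_1$ and $\delta_u$. They have the same mean, positive variances, and different second moments $m_2(\cdot)$. The divergences are symmetric, so we may name the two distributions $P_r$ and $P_G$ with $m_2(P_r)<m_2(P_G)$.

Let $R\in\{P_r,P_G\}$, and index logits on the segment by their slope $w\in[-h,h]$. In both cases $d_\gamma(P_r,R)=0$. Lemma 1(a) then gives $V_\alpha(w;P_r,R)\le-cw^2$ for some $c>0$.

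Let $\zeta_n$ be the sample mean of $r$ minus its true mean. The three empirical frequencies converge almost surely, and $|g_\alpha(t)-t|\le\Lambda t^2$. Hence, almost surely and uniformly in $w$,

$$V_\alpha(w;\hat P_r,R)=V_\alpha(w;P_r,R)+w\zeta_n+o(1)\,w^2 .$$

For large $n$, every maximizer therefore satisfies $|w|\le2|\zeta_n|/c$, which tends to zero. Near zero,

$$V_\alpha(w;P_r,R)=-\frac{m_2(P_r)+m_2(R)}{4\alpha}\,w^2+O(w^3).$$

Maximizing gives

$$d_\alpha(\hat P_r,R)=(1+o(1))\,\frac{\alpha\,\zeta_n^2}{m_2(P_r)+m_2(R)} .$$

By the central limit theorem, $\Pr(\zeta_n=0)\to0$. This proves the first inequality. The second follows from weak continuity, since $d_\beta(\hat P_r,P_r)\to0$ and $d_\beta(\hat P_r,P_G)\to d_\beta(P_r,P_G)>0$ almost surely. ∎
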